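# Networks of Linear Implications: Matroid Tree-Width Is the Exponent of the Formulation Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along a chain of bipartite implications, the descriptions of the single relations combine to give the convex hull. We determine how large a linear formulation must be when the network has cycles and the implications come from linear equations.

Fix an integer matrix $A$ with nontrivial kernel, and let $w$ be the tree-width of the dual of its column matroid. Encode each variable of $Ax=b$, $x\in\{-N,\dots,N\}^n$, by binary variables with a multiple-choice constraint. Dynamic programming gives an extended formulation of the convex hull with $O(N^w)$ inequalities. We prove that $N^{w-o(1)}$ inequalities are necessary as $N\to\infty$, provided the system has an integer solution in $[-N/2,N/2]^n$. The bound holds for every such matrix and for every linear relaxation with bounded integrality gap. The same exponent governs the convex hull of the multiple-choice model with equally spaced breakpoints.

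**Keywords:** Bipartite Implication Polytope, Extended Formulations, Multiple-Choice Constraints, Matroid Tree-Width, Piecewise Linear Optimization

**MSC Codes:** 90C10, 90C57, 05B35, 68Q17

## 1 Introduction

For a relation matrix $M\in[\gamma]^{\alpha\times\beta}$, Burlacu, Gemander and Kuen [3] define the bipartite implication polytope

$$BIP(M):=\operatorname{conv}\{(e_i,e_j,e_{M_{ij}}) \mid i\in[\alpha],\ j\in[\beta]\}.$$

It links three multiple-choice sets without a variable for each pair $(i,j)$. They describe it by block inequalities and show that these also give the convex hull of a chain of implications. They observe that this guarantee is lost in networks with cycles. This leaves open which networks admit a small and strong formulation, and what the smallest one is.

We answer this question for implications given by linear equations, such as $M_{ij}=i+j$. A network of such implications is a system $Ax=b$ with three nonzero entries per row. Our results hold for arbitrary integer matrices.

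As an illustration, take an integer circulation on the complete graph with four nodes:

$$x_{12}+x_{13}+x_{14}=0,\qquad x_{12}=x_{23}+x_{24},\qquad x_{13}+x_{23}=x_{34},\qquad x_{14}+x_{24}+x_{34}=0.$$

Each flow lies in $\{-N,\dots,N\}$ and has its own cost table. Each equation is a bipartite implication, and the four polytopes together have an extended formulation of size $O(N^2)$. Listing all circulations takes size $\Theta(N^3)$. We show that the list is essentially optimal: every linear relaxation that stays within a fixed factor of the optimum for all $0/1$ cost tables has size at least $N^{3-o(1)}$.

**Potential Applications** Linear optimization over our polytopes is the problem $\min\{\sum_v f_v(x_v)\mid Ax=b\}$ on a grid, with arbitrary univariate functions $f_v$. It includes network flows with nonconvex arc costs and timetables whose costs depend on the time between events. It also arises when a separable nonlinear program is discretized, which is one of the directions proposed in [3].

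**Related Literature** Dynamic programs yield extended formulations [18], and bounded tree-width of the constraint graph yields small ones [2, 15]. Cunningham and Geelen [5] used the branch-width of the column matroid to solve integer programs in pseudo-polynomial time. Fomin et al. [8] proved lower bounds for such algorithms under exponential time hypotheses. Matroid tree-width is due to Hliněný and Whittle [11]. Kashyap [13] showed that it measures the best realization of a linear code on a tree. Our upper bound is a direct use of these ideas.

Unconditional lower bounds start from the factorization theorem of Yannakakis [22]. Bounds exponential in the tree-width are known for certain $0/1$ polytopes [1, 6]. Lower bounds for relaxations of constraint satisfaction problems were proved in [4, 17]. They were recently made exponential or nearly so, also for semidefinite programs [16, 21]. These works let the number of variables grow over a fixed domain and determine the exponent at best up to a constant factor. Exact exponents are known for semiring circuits computing sum-product queries [7], but circuit lower bounds do not apply to general linear programs. We know of no earlier result that determines the exponent of the formulation size for every constraint matrix.

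Three ingredients of our proof are adapted from other work. Section 4.2 follows the partite construction of Nešetřil and Rödl [20], in the iterated form of Hubička and Nešetřil [12], with averaging in place of the Ramsey argument. Related Ramsey theorems for vector spaces appear in [9]. Section 4.3 uses sets of small bias in the sense of [19]. Section 5.1 uses the decomposition into dense pieces of [10, 17], with subspaces in place of sets of coordinates.

**Contribution** For every fixed integer matrix $A$ with nontrivial kernel, and every right-hand side with an integer solution in the middle half of the box, we show that the smallest linear formulation has size $N^{w(A)\pm o(1)}$. Allowing any constant integrality gap does not lower this exponent. The number $w(A)$ is invariant under row operations, so it depends on the matroid and not on the dependency graph of a particular model. The main difficulty is that the polytope has no variables for pairs of values, so the hard objectives must consist of costs on single variables.

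**Structure of the Paper** Section 2 defines the polytopes and the width, and Section 3 gives the upper bound. Section 4 constructs hard cost functions over a finite field. Section 5 derives the lower bound from them, and Section 6 gives applications.

## 2 Problem Definition

Throughout, $A$ is a fixed integer matrix with $n$ columns and $d:=n-\operatorname{rk}A\ge1$. Constants in $O(\cdot)$ may depend on $A$. For an integer vector $b$, let

$$S(A,b,N):=\{x\in\{-N,\dots,N\}^n\mid Ax=b\}.$$

Encode $x$ by the binary vector $y(x)$ with $y_{v,i}=1$ if and only if $x_v=i$, and put

$$P(A,b,N):=\operatorname{conv}\{y(x)\mid x\in S(A,b,N)\}.$$

We call $b$ *central* if $b=Ax^0$ for some $x^0\in\mathbb Z^n$ with $\|x^0\|_\infty\le N/2$. Some such condition is needed for a lower bound, since the polytope may otherwise be empty or a point.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted. For $K\ge1$, a polyhedron $Q\supseteq P:=P(A,b,N)$ has *gap at most $K$* if

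$$\inf_{y\in Q}c^\top y\ \ge\ \frac1K\min_{y\in P}c^\top y\qquad\text{for every $0/1$ vector } c.$$

In particular, $P$ itself has gap at most $1$.

A *layout* is a finite tree with $n$ leaves labelled by $[n]$ and at least one further node. All unlabelled nodes are called *inner*. Deleting an inner node $t$ partitions the labels into sets $F_1,\dots,F_p$, some of which may be empty. Writing $A_F$ for the submatrix with columns $F$, define

$$\omega(t):=\sum_{i=1}^p\operatorname{rk}A_{F_i}-\operatorname{rk}A,\qquad w=w(A):=\max\Big\{1,\ \min_{\text{layouts}}\ \max_{t\text{ inner}}\omega(t)\Big\}.$$

**Observation 1.** The number $w(A)$ is the tree-width of the dual of the column matroid of $A$.

Indeed, the definition in [11] places elements at arbitrary nodes of a tree. For the dual matroid, the width of a node is $\sum_i\operatorname{rk}A_{F_i}-\operatorname{rk}A$ plus the number of elements at that node. Moving every element to a new leaf increases no old width and creates leaves of width at most $1$. Finally, a matroid of positive rank has tree-width at least $1$. We use this observation only in Section 6.

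The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The following is the easy direction of [22].

**Lemma 1.** *A matrix obtained by evaluating finitely many affine functions that are nonnegative on $Q$ at finitely many points of $Q$ has nonnegative rank at most $\operatorname{xc}(Q)+1$.*

*Proof.* Lift each point to a smallest formulation. By Farkas' lemma, each function equals a nonnegative constant plus a nonnegative combination of the slacks of that formulation. □

## 3 Formulations along a Tree

**Theorem 2.** *For every $b$, we have $\operatorname{xc}(P(A,b,N))=O(N^{w})$.*

*Proof.* Take an optimal layout. The *states* of the leaf $v$ are the values $-N,\dots,N$. The states of an inner node $t$ are the tuples $(A_{F_i}x_{F_i})_{i\in[p]}$ for $x\in S(A,b,N)$. These are integer points of norm $O(N)$ in the affine space

$$\{(z_1,\dots,z_p)\mid z_i\in\operatorname{im}A_{F_i},\ z_1+\dots+z_p=b\},$$

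which has dimension $\omega(t)$. Hence there are $O(N^w)$ states in total.

Root the tree at an inner node. If $F$ is the set of labels below an edge, then a state of either endpoint prescribes a value for $A_Fx_F$. The formulation has one nonnegative variable per state. It requires a probability distribution at each node, and it requires the two endpoints of each edge to induce the same distribution of this value. The vector $y$ consists of the distributions at the labelled leaves.

Every $y(x)$ is feasible. Conversely, given a feasible point, sample a state at the root, and then sample each child conditionally on the value prescribed for its edge. Every node receives its given distribution. By induction from the leaves, the value on each edge is the true partial sum of the sampled $x$. At the root this gives $Ax=b$. Thus $y$ is an average of points $y(x)$ with $x\in S(A,b,N)$. □

## 4 Hard Cost Functions

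In this section and in Section 5.1, we assume $w\ge2$ and fix $K\ge1$.

Let $G\in\mathbb Z^{n\times d}$ be a matrix whose columns are a basis of the rational kernel of $A$. Let $q$ be a prime that divides no nonzero minor of $A$ or $G$, and put $\mathbb F:=\mathbb F_q$. Reduction modulo $q$ preserves every $\operatorname{rk}A_F$, and the columns of $G$ remain a basis of the kernel. All vector spaces below are finite-dimensional over $\mathbb F$.

The rows $\ell_1,\dots,\ell_n$ of $G$ span $L:=\mathbb F^d$. The solutions of $Ax=0$ with entries in a vector space $H$ are exactly the tuples $(u(\ell_v))_{v\in[n]}$ with $u\in\operatorname{Hom}(L,H)$. Let $\mathcal W$ be the set of subspaces of $L$ of dimension less than $w$.

Lists $\Lambda_1,\dots,\Lambda_n\subseteq H$ are *unsatisfiable* if no $u\in\operatorname{Hom}(L,H)$ has $u(\ell_v)\in\Lambda_v$ for all $v$. In that case the function

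$$f_\Lambda(u):=|\{v\in[n]: u(\ell_v)\notin\Lambda_v\}|-1/K$$

is nonnegative.

For subspaces $W\subseteq L$ and $H_0\subseteq H$, let

$$T(W,H_0):=\{u\in\operatorname{Hom}(L,H)\mid u|_W=0,\ u(L)\subseteq H_0\}.$$

Let $\mathcal C_R(H)$ be the cone generated by the nonnegative functions on $\operatorname{Hom}(L,H)$ that are invariant under translation by some $T(W,H_0)$ with $W\in\mathcal W$ and $\operatorname{codim}H_0\le R$. It is generated by finitely many indicator functions of cosets, so it is closed. The cone $\mathcal C_0(H)$ consists of the sums of nonnegative functions that each depend on one restriction $u|_W$, $W\in\mathcal W$.

The goal of this section is to find, for every $R$, unsatisfiable lists with $f_\Lambda\notin\mathcal C_R(H)$.

We use the characters $\chi_\alpha(u):=\exp(2\pi\mathrm i\langle\alpha,u\rangle/q)$, where $\alpha\in L\otimes H^*$ and $\langle\ell\otimes\xi,u\rangle:=\xi(u(\ell))$. For a subspace $\Xi\subseteq H^*$, averaging over $T(W,\Xi^\perp)$ preserves $\chi_\alpha$ if

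$$\alpha\in W\otimes H^*+L\otimes\Xi, \tag{1}$$

and maps it to zero otherwise.

### 4.1 Decomposable Families

A family $\mathcal G$ of subspaces of $L$ is *decomposable* if there is a finite tree with *bags* $W_t\in\mathcal W$ such that:

- every member of $\mathcal G$ lies in a bag;
- for every edge $tt'$, the sums $X$ and $X'$ of the bags on its two sides satisfy $X\cap X'\subseteq W_t\cap W_{t'}$.

A family whose span belongs to $\mathcal W$ is decomposable with a single bag.

**Lemma 3.** *The family $\{\langle\ell_1\rangle,\dots,\langle\ell_n\rangle\}$ is not decomposable.*

*Proof.* Otherwise, attach each label $v$ as a new leaf to a node whose bag contains $\ell_v$. This gives a layout. Consider an inner node $t$ with partition $F_1,\dots,F_p$, and let $S_i$ be the span of the $\ell_v$ with $v\in F_i$. Then

$$S_i\cap\sum_{j\ne i}S_j\subseteq W_t.$$

For a new leaf this holds because $S_i\subseteq W_t$. For the other branches it follows from the edge condition.

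Identify $c\in L^*$ with the kernel vector $(c(\ell_v))_v$. If $c$ vanishes on $W_t$, then for each $i$ some functional equals $c$ on $S_i$ and vanishes on the other $S_j$. Hence $c$ is a sum of kernel vectors that are each supported in one $F_i$. Such sums form a space of dimension $\sum_i(|F_i|-\operatorname{rk}A_{F_i})=d-\omega(t)$. Therefore $\omega(t)\le\dim W_t\le w-1$ at every inner node. Since $w\ge2$, this contradicts the definition of $w$. □

**Lemma 4.** *Let $\mathcal G=\mathcal G_1\cup\dots\cup\mathcal G_p$, let $S_i$ be the span of $\mathcal G_i$, and put $Z_i:=S_i\cap\sum_{j\ne i}S_j$. If $\sum_iZ_i\in\mathcal W$ and every $\mathcal G_i\cup\{Z_i\}$ is decomposable, then $\mathcal G$ is decomposable.*

*Proof.* Intersect the bags of the $i$-th decomposition with $S_i$, which preserves both conditions. In each tree, join a bag containing $Z_i$ to a new central bag $\sum_jZ_j$.

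All bags outside the $i$-th tree lie in $O_i:=\sum_{j\ne i}S_j$. The edge condition for the $i$-th new edge thus follows from $S_i\cap O_i=Z_i$.

Now take an edge inside the $i$-th tree. Let $X$ and $X'$ be the sums of the bags of that tree on its two sides, with $X'$ on the side of the center. If $x=x'+o$ with $x\in X$, $x'\in X'$ and $o\in O_i$, then $o\in Z_i\subseteq X'$. Hence $X\cap(X'+O_i)=X\cap X'$, and the edge condition persists. □

### 4.2 Locally Consistent Distributions

Let $\pi:H\to L$ be linear. A *section* over a subspace $U\subseteq L$ is a linear map $\sigma:U\to H$ with $\pi\sigma=\mathrm{id}_U$.

**Definition 5.** A *system* $(H,\pi,\mu)$ consists of such a map and, for each $W\in\mathcal W$, a probability distribution $\mu_W$ on the sections over $W$.

- A section is *special* if it is a restriction of a section in the support of some $\mu_W$.
- A family $\mathcal G\subseteq\mathcal W$ is *realized* by a section $u$ over its span if $u|_U$ is special for all $U\in\mathcal G$.
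- The system is *$k$-sound* if every realized family whose span has dimension at most $k$ is decomposable.
- The *defect* is the maximum, over $U\subseteq W\in\mathcal W$, of the total variation distance between $\mu_U$ and the law of $\sigma|_U$ for $\sigma\sim\mu_W$.

**Lemma 6.** *For every $\eta>0$, there is a $d$-sound system with defect at most $\eta$.*

*Proof.* The system with $H=L$ and $\pi=\mathrm{id}$ has defect $0$ and is $(w-1)$-sound. It therefore suffices to turn a $k$-sound system $(B,\pi_B,\nu)$, called the *base*, into a $(k+1)$-sound one, while increasing the defect by at most a given $\eta'>0$.

A *cover* is a system $(H,\pi,\mu)$ with a linear map $p:H\to B$ such that $\pi=\pi_Bp$ and $p\sigma\sim\nu_W$ for $\sigma\sim\mu_W$. Composition with $p$ maps the special sections of a cover onto those of the base. We build a sequence of $(k+1)$-sound covers.

*Step 1: The first cover.* Let $H$ be the direct sum of one copy of $W$ for each pair $(W,\tau)$ with $W\in\mathcal W$ and $\tau\in\operatorname{supp}\nu_W$. On this summand put $p:=\tau$, and let $\mu_W$ choose its inclusion map with probability $\nu_W(\tau)$.

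Split a realized family according to the summands into which its members are mapped. The span of each class belongs to $\mathcal W$. These spans are independent, because a section is injective. By Lemma 4 with all $Z_i=0$, the family is decomposable.

*Step 2: Mixing above one section.* Let $(H,\pi,\mu)$ be a $(k+1)$-sound cover, and let $\tau:U\to B$ be a special section of the base. Put $H_\tau:=p^{-1}(\tau(U))$. On $H_\tau$, the map $\pi$ takes values in $U$ and $p=\tau\pi$. Let $\mathcal S$ be the nonempty set of special sections $\sigma:U\to H$ with $p\sigma=\tau$. For a large integer $D$, define

$$Y:=\{(h_1,\dots,h_D)\in H_\tau^D\mid \pi h_1=\dots=\pi h_D\}.$$

An *index* $a$ consists of a position $i\in[D]$ and sections $\sigma_j\in\mathcal S$ for all $j\ne i$. Choose a complement $H^c$ of $H_\tau$ in $H$, take one copy $H^c_a$ for each index, and put

$$H':=Y\oplus\bigoplus_aH^c_a.$$

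Define an injective linear map $e_a:H\to H'$ by sending $H^c$ to its copy $H^c_a$ and setting

$$e_a(h):=(\sigma_1\pi h,\dots,\sigma_{i-1}\pi h,\ h,\ \sigma_{i+1}\pi h,\dots,\sigma_D\pi h)\in Y\qquad(h\in H_\tau).$$

Let $p':H'\to B$ act as $p$ on each $H^c_a$ and as $(h_1,\dots,h_D)\mapsto ph_1$ on $Y$. Then $p'e_a=p$. Let $\mu'_W$ be the law of $e_a\sigma$, where $a$ is uniform and $\sigma\sim\mu_W$ is independent of $a$. This defines a new cover. Its special sections are the maps $e_a\sigma$ with $\sigma$ special in $H$.

*Step 3: The new cover is $(k+1)$-sound.* Let $u$ realize a family $\mathcal G$ whose span has dimension at most $k+1$. For each $U'\in\mathcal G$, choose an index $a$ such that $u|_{U'}=e_a\sigma$ with $\sigma$ special. This splits $\mathcal G$ into classes $\mathcal G_a$. Define $S_a$ and $Z_a$ as in Lemma 4.

We have $u(S_a)\subseteq e_a(H)\subseteq Y\oplus H^c_a$ for every $a$, and hence $u(Z_a)\subseteq Y$. It follows that $Z_a\subseteq U$, and that $p'u|_{Z_a}=\tau|_{Z_a}$ is special in the base.

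Case 1: $\dim S_a\le k$ for all $a$. Then $p'u|_{S_a}$ realizes $\mathcal G_a\cup\{Z_a\}$ in the base, so this family is decomposable. Since $\sum_aZ_a\subseteq U$, Lemma 4 applies.

Case 2: some $S_a$ is the whole span of $\mathcal G$. Then $u=e_au_0$ for a section $u_0$ into $H$, and $u_0$ is special on the members of $\mathcal G_a$. Let $U'\in\mathcal G_{a'}$ with $a'\ne a$. Then $U'\subseteq Z_{a'}$, so $u|_{U'}=e_{a'}\sigma$ takes values in $Y$. Each of its $D$ coordinates is either $\sigma$ or a restriction of a member of $\mathcal S$, and is therefore special. The coordinate at the position of $a$ is $u_0|_{U'}$. Thus $u_0$ realizes $\mathcal G$ in the previous cover, and $\mathcal G$ is decomposable.

*Step 4: The defect.* Fix $\sigma\in\mathcal S$ and let $a$ be uniform. We may view $e_a\sigma$ as a random word in $\mathcal S^D$. Its density with respect to the uniform distribution is $|\mathcal S|/D$ times the number of letters equal to $\sigma$. This density has mean $1$ and variance less than $|\mathcal S|/D$. For large $D$, the random map $e_a$ therefore sends any two distributions on $\mathcal S$ to distributions at distance at most $\eta'$.

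For $W\in\mathcal W$ containing $U$, let $\mu_{W,\tau}$ be the law of $\sigma|_U$ for $\sigma\sim\mu_W$, conditioned on $p\sigma|_U=\tau$, whenever this event has positive probability. After Step 2 for $\tau$, these laws are pairwise $\eta'$-close. Step 2 for any other section applies one and the same random map to all of them, so they remain close.

Perform Step 2 once for each of the finitely many special sections of the base. In the last cover, $\mu_U$ and the restriction of $\mu_W$ to $U$ are mixtures of the laws $\mu_{U,\tau}$ and $\mu_{W,\tau}$, respectively. The distance between the two vectors of mixing weights is at most the defect of the base. Hence the defect has grown by at most $\eta'$. □

### 4.3 Unsatisfiable Lists

**Lemma 7.** *There are a space $H$ and unsatisfiable lists $\Lambda$ in $H$ with $f_\Lambda\notin\mathcal C_0(H)$.*

*Proof.* Take a system from Lemma 6, with $\eta$ chosen below. Let $\Lambda_v$ consist of the values $\sigma(\ell_v)$ of the special sections over $\langle\ell_v\rangle$. If $u(\ell_v)\in\Lambda_v$ for all $v$, then $\pi u(\ell_v)=\ell_v$ for all $v$. So $u$ is a section over $L$ that realizes $\{\langle\ell_1\rangle,\dots,\langle\ell_n\rangle\}$. This contradicts $d$-soundness and Lemma 3, so the lists are unsatisfiable.

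Let $E_W$ denote averaging over $T(W,H)$, and define operators $\Delta_U$ recursively by $E_W=\sum_{U\subseteq W}\Delta_U$. Then $\Delta_U$ is a linear combination of the $E_{U'}$ with $U'\subseteq U$, whose coefficients depend only on $L$. In particular, $\Delta_Ug$ is a function of $u|_U$.

By (1), $\Delta_U$ preserves $\chi_\alpha$ if $U$ is the smallest subspace with $\alpha\in U\otimes H^*$, and annihilates it otherwise. Hence, if $g$ depends only on $u|_W$, then $g=\sum_{U\subseteq W}\Delta_Ug$, and $\Delta_Ug=0$ for $U\not\subseteq W$.

Define the linear functional

$$\tilde E(g):=\sum_{U\in\mathcal W}\mathbb E_{\mu_U}[\Delta_Ug].$$

It satisfies $\tilde E(1)=1$. If $g$ depends only on $u|_W$ with $W\in\mathcal W$, then

$$|\tilde E(g)-\mathbb E_{\mu_W}[g]|\le C\eta\|g\|_\infty, \tag{2}$$

where $C$ depends on $L$ but not on $H$.

The indicator of $u(\ell_v)\notin\Lambda_v$ has expectation $0$ under $\mu_{\langle\ell_v\rangle}$. So (2) gives $\tilde E(f_\Lambda)\le Cn\eta-1/K$. If $f_\Lambda=\sum_{W\in\mathcal W}g_W(u|_W)$ with $g_W\ge0$, then $g_W\le n$, and (2) gives $\tilde E(f_\Lambda)\ge-Cn|\mathcal W|\eta$. These bounds contradict each other for small $\eta$. □

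To pass from $\mathcal C_0$ to $\mathcal C_R$, we add noise that looks uniform to any $R$ linear functionals but is too sparse to create a solution.

**Lemma 8.** *For every $R$, there are a space $H'$ and unsatisfiable lists $\Lambda'$ in $H'$ with $f_{\Lambda'}\notin\mathcal C_R(H')$.*

*Proof.* Take $H$ and $\Lambda$ from Lemma 7, and let $\zeta>0$ be small. Put $H':=H\oplus\mathbb F^h$, and draw a sequence $\Sigma$ of $h^2$ independent uniform vectors of $H'$. For large $h$, the following both hold with positive probability.

- (a) The span of any $nq^d$ members of $\Sigma$ meets $H$ only in $0$.
- (b) For every subspace of codimension $j\le R$, each coset contains a fraction of $\Sigma$ between $(1-\zeta)q^{-j}$ and $(1+\zeta)q^{-j}$.

For (a), there are polynomially many nontrivial combinations, and each lies in $H$ with probability $q^{-h}$. For (b), there are $q^{O(h)}$ cosets, and each fails with probability $e^{-\Omega(h^2)}$ by Hoeffding's inequality. Fix such a sequence.

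Let $\Lambda'_v$ consist of all sums of an element of $\Lambda_v$ and a linear combination of at most $q^d$ members of $\Sigma$. A map $u$ satisfying these lists would involve at most $nq^d$ members. By (a), some linear projection of $H'$ onto $H$ annihilates all of them. Its composition with $u$ would satisfy $\Lambda$. Thus $\Lambda'$ is unsatisfiable.

For each $c\in L^*$, pick an independent uniform member $z_c$ of $\Sigma$, and define the random linear map $z(\ell):=\sum_{c\in L^*}c(\ell)z_c$. For a function $g$ on $\operatorname{Hom}(L,H')$, put

$$\bar g(u):=\mathbb E[g(u+z)]\qquad(u\in\operatorname{Hom}(L,H)).$$

If $u(\ell_v)\in\Lambda_v$, then $(u+z)(\ell_v)\in\Lambda'_v$. Therefore $f_\Lambda-\bar f_{\Lambda'}$ is a sum of nonnegative functions of single values $u(\ell_v)$. As $w\ge2$, it belongs to $\mathcal C_0(H)$.

Let $g\ge0$ be invariant under $T(W,H_0)$, where $W\in\mathcal W$ and $\operatorname{codim}H_0\le R$. Choose a basis of $W^\perp\subseteq L^*$. For $c$ in this basis, replace $z_c$ by a uniform vector of $H'$, and call the resulting expectation $\hat g(u)$. This function is nonnegative and depends only on $u|_W$. Since $g$ depends on the replaced vectors only modulo $H_0$, property (b) gives

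$$(1-\zeta)^d\hat g\le\bar g\le(1+\zeta)^d\hat g.$$

Suppose $f_{\Lambda'}\in\mathcal C_R(H')$. Summing these inequalities and using $0\le\bar f_{\Lambda'}\le n$, we find that $\bar f_{\Lambda'}$ is within $O(\zeta)$ of $\mathcal C_0(H)$ in the maximum norm. The same then holds for $f_\Lambda$. Since $\mathcal C_0(H)$ is closed and does not contain $f_\Lambda$, this is false for small $\zeta$. □

## 5 Lower Bounds

### 5.1 From Cost Functions to Nonnegative Rank

In the next lemma, $R$ does not depend on $H$. This is what allows us to combine it with Lemma 8.

**Lemma 9.** *For every $\varepsilon\in(0,1)$, there is an $R$ with the following property. Let $H$ be any space, and let $f\ge0$ be a function on $\operatorname{Hom}(L,H)$ with $f\notin\mathcal C_R(H)$. Then, for all large $m$, the matrix*

$$\big(f(\varphi s)\big)_{\varphi\in\operatorname{Hom}(\mathbb F^m,H),\ s\in\operatorname{Hom}(L,\mathbb F^m)}$$

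*has nonnegative rank greater than $q^{m(w-\varepsilon)}$.*

*Proof.* Put $\delta:=\varepsilon/(4w)$, $t:=\lceil2w/\delta\rceil$, $R:=dt$ and $J:=q^m$. In this proof, constants may depend on everything except $m$. Unless stated otherwise, $\varphi$ and $s$ are independent and uniform.

Suppose that, for infinitely many $m$,

$$f(\varphi s)=\sum_{j=1}^ra_j(\varphi)\psi_j(s),\qquad a_j,\psi_j\ge0,\qquad r\le J^{w-\varepsilon}.$$

Discard zero terms and scale so that $\max\psi_j=1$. Then $a_j\le\|f\|_\infty$.

*Step 1: Partitioning the columns.* Fix $j$, and start with the set $X$ of all columns. As long as $\mathbb E[\psi_j1_X]\ge J^{-w+\varepsilon/2}$, consider the distribution proportional to $\psi_j1_X$. Choose a maximal subspace $W\subseteq L$ for which some event $s|_W=\sigma$ has probability at least $J^{-\delta\dim W}$. The subspace $0$ always qualifies. Remove the *piece* $X':=\{s\in X: s|_W=\sigma\}$ from $X$ and repeat.

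For each piece,

$$J^{-\dim W}\ \ge\ \mathbb E[\psi_j1_{X'}]\ \ge\ J^{-w+\varepsilon/2-\delta\dim W}.$$

Thus $(1-\delta)\dim W\le w-\varepsilon/2<(1-\delta)w$, and $W\in\mathcal W$. Let $\nu$ be the distribution proportional to $\psi_j1_{X'}$. By the maximality of $W$,

$$\Pr_{s\sim\nu}[s(\ell)=z]\le J^{-\delta}\qquad\text{for all }\ell\notin W,\ z\in\mathbb F^m. \tag{3}$$

*Step 2: Almost every row is nearly invariant on a piece.* Fix a piece. Let $p_\varphi$ be the law of $\varphi s$ for $s\sim\nu$, and put $\theta_\alpha(\varphi):=\mathbb E_{s\sim\nu}[\chi_\alpha(\varphi s)]$. Call $\alpha$ *biased* for $\varphi$ if $|\theta_\alpha(\varphi)|>J^{-\delta/4}$.

Let $\Xi\subseteq H^*$ be a subspace, and suppose that $\alpha$ violates (1). Extend a basis of $\Xi$ to a basis $(\xi_i)$ of $H^*$, and write $\alpha=\sum_i\lambda_i\otimes\xi_i$. For some $i$, we have $\xi_i\notin\Xi$ and $\lambda_i\notin W$. The functional $\xi_i\varphi$ on $\mathbb F^m$ is uniform and independent of the other $\xi_{i'}\varphi$.

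Expand $|\theta_\alpha|^2$ as an average over independent $s,s'\sim\nu$. Averaging over $\xi_i\varphi$ removes all terms with $s(\lambda_i)\ne s'(\lambda_i)$, and the remaining terms have total weight at most $J^{-\delta}$ by (3). Markov's inequality gives

$$\Pr_\varphi\big[\alpha\text{ is biased}\ \big|\ (\xi\varphi)_{\xi\in\Xi}\big]\le J^{-\delta/2}. \tag{4}$$

For a sequence $\alpha_1,\dots,\alpha_t$, let $\Xi_i$ be the smallest subspace with $\alpha_1,\dots,\alpha_i\in L\otimes\Xi_i$. Then $\Xi_0=0$ and $\dim\Xi_i\le di$. Call $\varphi$ *exceptional* if there is a sequence of $t$ biased elements in which each $\alpha_i$ violates (1) for $\Xi=\Xi_{i-1}$.

Whether $\alpha_1,\dots,\alpha_{i-1}$ are biased is determined by $(\xi\varphi)_{\xi\in\Xi_{i-1}}$. By (4), a fixed sequence of this kind is biased throughout with probability at most $J^{-t\delta/2}\le J^{-w}$. The number of sequences does not depend on $m$. So $\varphi$ is exceptional with probability $O(J^{-w})$.

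If $\varphi$ is not exceptional, then choosing biased elements greedily stops before $t$ steps. It ends with a subspace $\Xi$ of dimension at most $R$ for which every biased $\alpha$ satisfies (1). By Fourier inversion, $p_\varphi$ differs pointwise by at most $J^{-\delta/4}$ from its average over $T(W,\Xi^\perp)$. That average belongs to $\mathcal C_R(H)$.

*Step 3: Summation.* For $u\in\operatorname{Hom}(L,H)$, we have

$$f(u)\Pr[\varphi s=u]=\sum_{j=1}^r\ \sum_{\text{pieces }X'}\mathbb E[\psi_j1_{X'}]\;\mathbb E_\varphi[a_j(\varphi)p_\varphi(u)]+O(rJ^{-w+\varepsilon/2}),$$

where $p_\varphi$ refers to the piece $X'$ and the error term covers the columns left over in Step 1.

For fixed $j$, the numbers $\mathbb E[\psi_j1_{X'}]$ sum to at most $1$. Hence exceptional rows contribute $O(rJ^{-w})$ in total. For all other rows, replace $p_\varphi$ by its average. The total weight $\sum_j\mathbb E[\psi_j]\,\mathbb E[a_j]$ is at most $\|f\|_\infty$, so this changes the sum by $O(J^{-\delta/4})$.

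Thus the function $u\mapsto f(u)\Pr[\varphi s=u]$ is within $o(1)$ of $\mathcal C_R(H)$. With probability $1-o(1)$ the map $s$ is injective, and then $\varphi s$ is uniform. So this function tends to $|H|^{-d}f$. Since the cone is closed, $f\in\mathcal C_R(H)$, a contradiction. □

### 5.2 The Integer Grid

**Theorem 10.** *Let $A$ be an integer matrix with nontrivial kernel, and let $K\ge1$ and $\varepsilon\in(0,1)$. There is an $N_0=N_0(A,K,\varepsilon)$ such that, for all $N\ge N_0$ and all central $b$, every polyhedron $Q\supseteq P(A,b,N)$ with gap at most $K$ satisfies*

$$\operatorname{xc}(Q)\ge N^{w(A)-\varepsilon}.$$

*In particular, $\operatorname{xc}(P(A,b,N))=N^{w(A)\pm o(1)}$ for central $b$.*

*Proof.* Write $b=Ax^0$ with $x^0\in\mathbb Z^n$ and $\|x^0\|_\infty\le N/2$.

First let $w=1$. Adding multiples of an integer kernel vector to $x^0$ gives $\Omega(N)$ solutions with distinct values of some $x_v$. The gap condition for unit cost vectors shows that $y_{v,i}\ge0$ is valid on $Q$. Evaluating these functions at those solutions gives an identity matrix of order $\Omega(N)$, and Lemma 1 applies.

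Now let $w\ge2$. Let $\kappa$ be a positive integer that bounds the $\ell_1$-norm of every row of $A$ and $G$, and put $\rho:=3\kappa^2q$. Choose the prime $q$ of Section 4 so large that

$$(w-\varepsilon/2)\frac{\log q}{\log\rho}>w-\varepsilon. \tag{5}$$

Take $R$ from Lemma 9 for $\varepsilon/2$. By Lemma 8, there are unsatisfiable lists $\Lambda$ in a space $H$ with $f_\Lambda\notin\mathcal C_R(H)$. None of these choices depends on $N$ or $b$.

Put $m:=\lfloor\log_\rho N\rfloor$ and

$$\mathcal D:=\Big\{\sum_{j=0}^{m-1}z_j\rho^j\ \Big|\ z_j\in\mathbb Z,\ |z_j|\le\kappa q\Big\}\subseteq[-N/2,N/2].$$

The digits $z_j$ of a number $z\in\mathcal D$ are unique. Write $\operatorname{red}(z)\in\mathbb F^m$ for their residues modulo $q$. We need two facts.

- If $x\in\mathcal D^n$ and $Ax=0$, then $(\operatorname{red}(x_v))_v$ solves the same system in $\mathbb F^m$. Indeed, applying a row of $A$ to the $j$-th digits gives an integer of absolute value at most $\kappa^2q<\rho$. These integers must vanish one after another, starting from $j=0$.
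- For each $s\in\operatorname{Hom}(L,\mathbb F^m)$, there is an $x^s\in\mathcal D^n$ with $Ax^s=0$ and $\operatorname{red}(x^s_v)=s(\ell_v)$ for all $v$. To obtain it, represent the rows of $s$ by vectors $s_j\in\{0,\dots,q-1\}^d$ and put $x^s:=\sum_j\rho^jGs_j$.

For $\varphi\in\operatorname{Hom}(\mathbb F^m,H)$, define costs

$$c^\varphi_{v,i}:=\begin{cases}0&\text{if } i-x^0_v\in\mathcal D\text{ and }\varphi(\operatorname{red}(i-x^0_v))\in\Lambda_v,\\ 1&\text{otherwise.}\end{cases}$$

By the first fact, a point of $S(A,b,N)$ with cost $0$ would give a solution in $H$ that satisfies the lists. So every point has cost at least $1$, and $(c^\varphi)^\top y-1/K$ is nonnegative on $Q$.

By the second fact, $x^0+x^s$ belongs to $S(A,b,N)$, and this affine function takes the value $f_\Lambda(\varphi s)$ at its encoding. Lemmas 1 and 9 give $\operatorname{xc}(Q)+1>q^{m(w-\varepsilon/2)}$ for large $N$. The lower bound now follows from (5), and the last statement follows from Theorem 2. □

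## 6 Further Applications

In this section, $A$ is fixed, $b$ is central and $N\to\infty$.

### 6.1 Values of the Exponent

We use three published facts about matroid tree-width.

- The cycle matroid of a simple graph with at least one edge has the tree-width of the graph [11].
- A matroid with branch-width $\beta$ has tree-width between $\beta-1$ and $\max\{2\beta-2,1\}$ [11].
- The uniform matroid of rank $d\ge1$ on $n$ elements has tree-width $\min\{d,n-d+1\}$ [14].

**Example 1.** Let $x$ be the vector of time differences along the edges of a simple event graph $\Gamma$, so that $A$ consists of the cycle equations. The dual of the column matroid is the cycle matroid of $\Gamma$, and the exponent is $\operatorname{tw}(\Gamma)$. The cycle matroid of $K_4$ is isomorphic to its dual, so the circulation in Section 1 has exponent $3$.

**Example 2.** If $A$ has $k<n$ rows and all its $k\times k$ minors are nonzero, then the exponent is $\min\{n-k,k+1\}$. So one of two elementary formulations is essentially optimal: list all solutions, or pass through the variables while storing the $k$ partial sums.

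Branch-width is invariant under duality. The second fact therefore gives an unconditional counterpart, for linear formulations, to the algorithm of [5].

**Corollary 11.** *For a class of integer matrices with nontrivial kernels, there is a constant $c$ with $\operatorname{xc}(P(A,0,N))=O_A(N^c)$ for all $A$ in the class if and only if their column matroids have bounded branch-width.*

### 6.2 The Reach of Block Inequalities

One may try to strengthen a cyclic model by introducing further multiple-choice sets and redundant implications. If $w\ge3$, no fixed number of them achieves a bounded gap.

**Corollary 12.** *Let $w(A)\ge3$. Add arbitrary multiple-choice sets of size $O(N)$ to the $n$ given ones, and impose bipartite implication polytopes, with arbitrary relation matrices, on $t$ triples of sets. If the projection onto $y$ contains $P(A,b,N)$ and has gap at most a fixed $K$, then $t\ge N^{w(A)-2-o(1)}$.*

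*Proof.* Each of the $t$ polytopes is the convex hull of $O(N^2)$ points. Hence the projection has extension complexity $O(tN^2+N)$, and Theorem 10 applies. □

### 6.3 Piecewise Linear Models

Now let $x\in[-N,N]^n$ be continuous, with $Ax=b$. In the multiple-choice model, binary variables $y_{v,i}$ for $-N\le i<N$ select one interval $[i,i+1]$ containing $x_v$, and $\lambda_{v,i}:=x_vy_{v,i}$. Let $P^{\mathrm{mc}}$ be the convex hull of the feasible pairs $(y,\lambda)$, and let $P^{\mathrm{int}}$ be its projection onto $y$. For a single equation in three variables, $P^{\mathrm{int}}$ is a set-valued implication polytope of the kind proposed in [3, Section 7.2].

**Corollary 13.** *Both $P^{\mathrm{mc}}$ and $P^{\mathrm{int}}$ have extension complexity $N^{w(A)\pm o(1)}$.*

*Proof.* It suffices to prove the upper bound for $P^{\mathrm{mc}}$ and the lower bound for $P^{\mathrm{int}}$.

Let $D$ be a positive common multiple of the nonzero minors of $A$. For fixed $y$, the feasible $x$ form a polytope with vertices in $D^{-1}\mathbb Z^n$. Take the formulation of $P(A,Db,DN)$ from Theorem 2. Split each of its value indicators into at most two nonnegative parts, one for each interval containing the corresponding value of $x_v$. The pair $(y,\lambda)$ is a linear function of these parts, and its range is $P^{\mathrm{mc}}$. This formulation has size $O(N^w)$.

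For the lower bound, let $\kappa$ be an integer exceeding the $\ell_1$-norm of every row of $A$, and put $N':=\lfloor N/(3\kappa)\rfloor$. With $x^0$ as in Theorem 10, consider the face of $P^{\mathrm{int}}$ on which the selected left endpoints $i_v$ lie in $x^0_v+\kappa\{-N',\dots,N'\}$. For a feasible selection, the entries of $A(i-x^0)=A(i-x)$ are multiples of $\kappa$ of absolute value less than $\kappa$, so they vanish. Conversely, every such selection with $Ai=b$ is feasible. The face is thus a copy of $P(A,0,N')$, and Theorem 10 applies. □

## 7 Conclusion

For a fixed system of linear equations on a growing grid, with a central right-hand side, dynamic programming along the best layout gives the smallest linear formulation up to a factor $N^{o(1)}$. This remains true when any constant integrality gap is allowed. In particular, a network of linear implications has a formulation of size $O(N^2)$, as a chain does, exactly when $w(A)\le2$.

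The result is asymptotic, and the construction gives no practical value of $N_0$. We do not know whether the factor $N^{o(1)}$ can be removed for every matrix. The exponents for semidefinite formulations, for systems of inequalities and for networks of nonlinear relation matrices are not determined here.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47, 2019.

[2] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018.

[3] R. Burlacu, P. Gemander, and T. Kuen. The bipartite implication polytope: Conditional relations over multiple sets of binary variables. Preprint, 2026.

[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

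[5] W. H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. In *Integer Programming and Combinatorial Optimization*, 2007.

[6] Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, 191, 2022.

[7] A. Z. Fan, P. Koutris, and H. Zhao. Tight bounds of circuits for sum-product queries. *Proceedings of the ACM on Management of Data*, 2, 2024.

[8] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. *Mathematical Programming*, 198, 2023.

[9] P. Frankl, R. L. Graham, and V. Rödl. Induced restricted Ramsey theorems for spaces. *Journal of Combinatorial Theory, Series A*, 44, 1987.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

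[11] P. Hliněný and G. Whittle. Matroid tree-width. *European Journal of Combinatorics*, 27, 2006. Addendum in volume 30, 2009.

[12] J. Hubička and J. Nešetřil. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). *Advances in Mathematics*, 356, 2019.

[13] N. Kashyap. On minimal tree realizations of linear codes. *IEEE Transactions on Information Theory*, 55, 2009.

[14] N. Kashyap and A. Thangaraj. The treewidth of MDS and Reed–Muller codes. *IEEE Transactions on Information Theory*, 58, 2012.

[15] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4), 2015.

[16] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[17] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs. *SIAM Journal on Computing*, 51, 2022.

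[18] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

[19] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22, 1993.

[20] J. Nešetřil and V. Rödl. Simple proof of the existence of restricted Ramsey graphs by means of a partite construction. *Combinatorica*, 1, 1981.

[21] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
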